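# The Deadline Cost of Throughput for a Solitary Flow in a Wireless Line Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the smallest feasible deadline of a single constant-rate flow grows as its rate approaches capacity, in the sliced wireless model of Jones and Modiano. The flow crosses a line of $n$ links, and at most one of any $p$ consecutive links may be active, where $2\le p\le n$. Let $S$ be the sum of the slice widths divided by the capacity. At a fraction $1-\epsilon$ of capacity, with $0\le\epsilon\le 1/2$, we show that the ratio of the optimal deadline to $S$, in the worst case over slice widths, is

$$\Theta\left(\min\Big\{1,\frac1{\epsilon p}\Big\}+\log\Big(1+\min\Big\{\frac np,\frac1{\epsilon p^2}\Big\}\Big)\right).$$

In particular, under primary interference ($p=2$) at full throughput, widths arbitrarily close to equal can force a deadline of order $n\log n$, although equal widths allow $O(n)$. For fixed $p$, we give a policy within a factor $O(\log n)$ of optimal on every instance. Finally, we show that under primary interference the greedy policy, which was conjectured to be near-optimal, can be a factor $\Omega(n)$ from optimal.

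## I. Introduction

Real-time traffic needs a guaranteed rate and a guaranteed deadline. In a multi-hop wireless network the two compete, because a link that forwards a partly filled slice saves time but wastes airtime that its neighbors could have used. Jones and Modiano [1] study this tension for a solitary flow on an $n$-hop route under $\phi$-hop interference. When slice widths are equal, their Ordered Round-Robin ($ORR$) policy reaches capacity with deadline $n+\phi$. For unequal widths they propose a greedy policy, show it is optimal for bottleneck slices under total interference, and estimate its deadline by the time needed to fill one slice at each hop. They conjecture that it is near-optimal for every $\phi$.

We ask whether *any* policy can achieve this estimate. If arrivals are constant, links are reliable, and all slices have about the same width, does each hop add only a bounded delay? We show that near capacity it need not, and we determine the worst-case cost for every route length and interference range.

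Existing guarantees in this setting are mostly frame-based. Djukic and Valaee [4] give each link a block of slots and order the blocks within a frame. On a line, this gives deadline $O(n/\epsilon)$ at a fraction $1-\epsilon$ of capacity. Conditions on inter-scheduling times [1], [3] remove the dependence on frame length, but they reach capacity only when the widths satisfy an integrality condition. The conference paper [2] bounds the full-throughput deadline under primary interference in terms of the schedule length, which can be arbitrarily large. It leaves the boundary of the rate–deadline region undetermined.

Delays of order $n\log n$ are known in stochastic tandem networks [5], where they come from random traffic. Here they come from interference alone. In switch scheduling, recursive halving of a frame has been used to keep service lag small [6], and we use the same idea.

The closest work in technique is in discrepancy theory. Schmidt [7] proved that a sequence cannot be evenly distributed over all of a family of nested intervals. Halász [8] reproved this by combining Roth's Haar functions [9] in a Riesz product; see [10] for recent work on the method. A bound of Schmidt's type would show that *one* queue is *sometimes* of size $\log n$, which is negligible next to the trivial deadline bound $n$. We adapt Halász's argument to bound the average over all queues and all times, allowing for idle slots and partly filled slices.

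Our contributions are the following.

- In Section III, we state the worst-case rate–deadline tradeoff, which is tight up to absolute constants and has four regimes. We give two lower bounds, which hold for all policies and even for mean delay.
- In Section IV, we generalize $ORR$ to *wave policies* that match these bounds. For fixed $\phi$ and comparable widths, they replace the frame-based $O(n/\epsilon)$ by $O(n\log\min\{n,1/\epsilon\})$.
- In Section V, we determine how far the estimate of [1] can be from the optimal deadline in either direction. This gives an $O(\log n)$ approximation for fixed $\phi$. We then disprove the conjecture on the greedy policy for $\phi=1$.

## II. Preliminaries

### A. System Model

We use the solitary flow model of [1]. Links $1,\dots,n$ have slice widths $w_j>0$. Set $p=\phi+1$ and assume $2\le p\le n$. A *window* is a set of $p$ consecutive links. In slot $t=1,2,\dots$, a policy chooses activations $\mu_j(t)\in\{0,1\}$, with at most one active link in each window. Policies need not be cyclic.

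Fluid arrives at rate $\lambda>0$. The cumulative departures from link $j$ satisfy $D_j(0)=0$ and

$$D_j(t)=\min\{D_j(t-1)+w_j\mu_j(t),\ D_{j-1}(t-1)\},\qquad D_0(t)=\lambda t. \tag{1}$$

The queue at link $j$ is $Q_j=D_{j-1}-D_j\ge0$. Following [1, Cor. 2], the *deadline* of a policy is

$$\tau=\frac1\lambda\sup_t\sum_jQ_j(t).$$

Up to rounding and the convention for when arrivals become eligible, this is the largest packet delay. A policy is *stable* if $\tau<\infty$. Its *mean delay* is the lower limit of the time average of $\sum_jQ_j(t)/\lambda$. By (1), both quantities are at least $n$. Let $\tau^*(\boldsymbol w,\lambda)$ be the infimum of $\tau$ over all policies.

The capacity [1, Thm. 2] and our benchmark deadline are

$$\lambda^*=\Big(\max_W\sum_{j\in W}\frac1{w_j}\Big)^{-1},\qquad S=\frac1{\lambda^*}\sum_jw_j,$$

where $W$ ranges over windows. A window attaining the maximum is *tight*. The route is covered by $C=\lceil n/p\rceil$ windows, so the Cauchy–Schwarz inequality gives

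$$S\ge n^2/C\ge np/2. \tag{2}$$

Scaling $\boldsymbol w$ and $\lambda$ together does not change deadlines. Logarithms are base 2, and $1/0=\infty$.

### B. Policy Structure

A vector $\boldsymbol r$ of activation rates is *feasible* if $r_j\ge\lambda/w_j$ for all $j$ and $\sum_{j\in W}r_j\le1$ for all windows. We write $V(\boldsymbol r)=\sum_j1/r_j$.

Let $N_j(t)=\sum_{s\le t}\mu_j(s)$ count activations, and let $X_j(t)=D_j(t)/w_j$ count the slices' worth of traffic served. For a window $W=\{a,\dots,a+p-1\}$, define its *backlog* and its *waste* by

$$Y_W(t)=D_a(t)-D_{a+p-1}(t),\qquad Z_W(t)=t-\sum_{j\in W}X_j(t).$$

> **Lemma 1.** Let $\lambda^*=1$ and $\lambda=1-\epsilon$, and let $W$ be tight. Under any stable policy:
>
> (i) $Z_W$ is nondecreasing, it increases by 1 when no link of $W$ is active, and $Z_W(t)-\epsilon t$ is bounded.
>
> (ii) The functions $N_j-X_j$, $j\in W$, are nondecreasing. In each slot their increments sum to at most the increment of $Z_W$.
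>
> (iii) $|D_j(t)-(t-Z_W(t))|\le Y_W(t)$ for all $j\in W$.

*Proof.* The increment of $X_j$ lies in $[0,\mu_j(t)]$, and $\sum_{j\in W}\mu_j(t)\le1$. This gives (ii) and the first two claims of (i). Since $W$ is tight, $t-Z_W(t)$ is a convex combination of the values $D_j(t)$, $j\in W$. This gives (iii) and, by stability, the last claim of (i). ∎

For example, take $p=2$, $\lambda=1$ and $\boldsymbol w=(2,2,3,3/2)$. The windows $\{1,2\}$ and $\{3,4\}$ are tight, so eventually neither is ever idle. Whenever link 2 is active, link 3 is blocked, and link 4 must therefore be active. Thus tight windows can force the schedule of one link to be *contained* in that of another. Long chains of such inclusions are the source of the logarithm below.

In lower bound proofs, time averages are taken along a sequence of horizons that attains the mean delay and along which the finitely many averages in use converge. We denote these averages by bars.

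## III. Rate–Deadline Tradeoff

Our main result is the following.

> **Theorem 1.** For all $2\le p\le n$ and $0\le\epsilon\le1/2$,
>
> $$\sup_{\boldsymbol w}\frac{\tau^*(\boldsymbol w,(1-\epsilon)\lambda^*)}{S}=\Theta\left(\min\Big\{1,\frac1{\epsilon p}\Big\}+\log\Big(1+\min\Big\{\frac np,\frac1{\epsilon p^2}\Big\}\Big)\right),$$
>
> with absolute constants. The same holds when the widths are restricted to $p/2\le w_j/\lambda^*\le2p$, and when $\tau^*$ is replaced by the infimum of the mean delay over stable policies.

The proof is completed in Section IV. For widths in the restricted range, $S=\Theta(np)$, and the theorem reads as follows.

| Gap to capacity | Order of the worst-case deadline per hop |
|---|---|
| $1/p\le\epsilon\le1/2$ | $1/\epsilon$ |
| $1/p^2\le\epsilon\le1/p$ | $p$ |
| $1/(np)\le\epsilon\le1/p^2$ | $p\log(2/(\epsilon p^2))$ |
| $0\le\epsilon\le1/(np)$ | $p\log(2n/p)$ |

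The second row is a plateau, on which shrinking the gap from $1/p$ to $1/p^2$ costs only a constant factor. It appears because two separate effects cause delay. We treat them in turn.

### A. Mismatched Slice Widths

The first effect occurs within one window. Suppose no moderate amount of traffic is close to a whole number of slices at most links. Then the links must either hold remainders or waste airtime.

> **Theorem 2.** For all $2\le p\le n$, there are widths in $[p/2,2p]$ with $\lambda^*=1$ such that, for every $0\le\epsilon\le1/2$, every stable policy at rate $1-\epsilon$ has mean delay $\Omega(n\min\{p,1/\epsilon\})$.

*Proof.* See Appendix A. ∎

### B. Tapered Slice Widths

The second effect builds up over many windows. Let $m\ge2$ and $T\ge p^2m^2$ be powers of two. A *taper* consists of $m$ consecutive blocks of $p$ links, numbered $i=0,\dots,m-1$. Split each block into $\lfloor p/2\rfloor$ consecutive pairs, followed by one unpaired link of width $p$ if $p$ is odd. Each pair $(A,B)$ in block $i$, with $B=A+1$, has

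$$\frac1{w_A}=\frac1p-\frac iT,\qquad\frac1{w_B}=\frac1p+\frac iT. \tag{3}$$

As in the example, the schedules of corresponding $B$ links must be nearly nested, while their densities increase in small steps. Such schedules cannot all be regular, and their irregularity is stored in the queues.

> **Theorem 3.** Let $m$ and $T$ be as above, with $mp\le n$. There are widths with $\lambda^*=1$ and $|1/w_j-1/p|\le m/T$ such that, whenever $0\le\epsilon\le10^{-4}/(m^2T)$, every stable policy at rate $1-\epsilon$ has mean delay at least $10^{-5}\,np\log m$.

*Proof.* See Appendix B. ∎

When $\epsilon=0$ we may take $T$ arbitrarily large. For $n\ge2p$, an arbitrarily small perturbation of equal widths therefore raises the full-throughput deadline from $\Theta(n)$ to $\Omega(np\log(n/p))$. We have not optimized the constant, and the bound is informative only for long routes.

## IV. Algorithm Design

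### A. Wave Policies

The $ORR$ policy sends a wave of activations down the route every $p$ slots, and each wave activates each link once. We lengthen the waves and let the number of activations vary from one wave to the next.

Fix a feasible $\boldsymbol r$ and a positive integer $R$. Let $s_0=0$ and $s_j=r_1+\dots+r_j$, so that $s_n\le C$. As in systematic sampling [11], assign link $j$ the interval $[s_{j-1},s_j)$. Divide the half-line into *cells* $[c/R,(c+1)/R)$, $c\ge0$.

In slot $kR+c+1$, wave $k\ge0$ visits a point $y(k,c)$ of cell $c$. It activates the link whose interval contains that point, if there is one. We require the spacing condition

$$y(k,c+R)-y(k+1,c)\ge\max_W\sum_{j\in W}r_j\qquad\text{for all }k,c\ge0. \tag{4}$$

> **Lemma 2.** A wave policy satisfying (4) respects the interference constraints. Suppose also that, for some $h\ge0$ and all $j$ and $K$, any $K$ consecutive waves activate link $j$ at least $KRr_j-h$ times. Then
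>
> $$\tau\le R(1+C)+hV(\boldsymbol r).$$

*Proof.* Let $t_j(k)=kR+|\{c:y(k,c)<s_j\}|$. Wave $k$ activates link $j$ exactly in the slots $(t_{j-1}(k),t_j(k)]$. By (4), $y(k,c+R)<s_{j+p}$ implies $y(k+1,c)<s_j$. Hence $t_{j+p}(k)\le t_j(k+1)$ for $0\le j\le n-p$. Each wave thus leaves a window before the next wave enters it, which proves the first claim.

Let $d_j(k)=D_j(t_j(k))$, with $d_j(-1)=0$. Let $g_j(k)$ be $\lambda/r_j$ times the number of activations of link $j$ in wave $k$. Since $w_j\ge\lambda/r_j$, (1) gives

$$d_j(k)\ge\min\{d_j(k-1)+g_j(k),\ d_{j-1}(k)\}.$$

Any $K$ consecutive values of $g_j$ sum to at least $\lambda(KR-h/r_j)$, and $d_0(k)=\lambda kR$. Unrolling the recursion and using induction on $j$, we obtain

$$d_j(k)\ge\lambda\Big(kR-h\sum_{i\le j}1/r_i\Big).$$

If $t_n(k)\le t<t_n(k+1)$, then $t\le(k+1)R+Rs_n$. The total backlog is then at most $\lambda t-d_n(k)\le\lambda(R(1+C)+hV(\boldsymbol r))$. For $t<t_n(0)$ it is at most $\lambda RC$. ∎

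### B. Schedule Construction

We choose the points using a form of van der Corput's halving construction [12].

> **Lemma 3.** Given at most $M$ thresholds in $(0,1)$, there is a sequence $u_0,u_1,\dots$ in $[0,1)$ with the following property. For each threshold $a$, the number of terms below $a$ among any $K$ consecutive terms is within $\lceil\log(M+1)\rceil$ of $aK$.

*Proof.* We show by induction on $H$ that fewer than $2^H$ thresholds admit error at most $H/2$ on every prefix. This is trivial when there are no thresholds.

Otherwise, let $b$ be a median threshold. Send terms to $[0,b)$ or $[b,1)$ so that $\lfloor bK+1/2\rfloor=bK+\eta_K$ of the first $K$ terms go to $[0,b)$. On each side, use the rescaled inductive sequence for the thresholds on that side. The error at a threshold $a$ is the inductive error plus $\eta_Ka/b$ if $a\le b$, or plus $\eta_K(1-a)/(1-b)$ if $a>b$. Since $|\eta_K|\le1/2$, the induction follows. ∎

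Part (a) of the next theorem is the ordered frame schedule of [4], which we include for completeness.

> **Theorem 4.** Let $\lambda=(1-\epsilon)\lambda^*>0$. For any widths, there are wave policies with
>
> (a) $\tau\le6n/\epsilon$, if $0<\epsilon\le1/2$;
>
> (b) $\tau\le(4+2\lceil\log(C^2+1)\rceil)\,V(\boldsymbol r)$, for any $\epsilon\ge0$ and any feasible $\boldsymbol r$;
>
> (c) $\tau\le(14+12\lceil\log q\rceil)\,S$ with $q=\lceil1/(\epsilon p^2)\rceil$, if $0<\epsilon\le1/2$.

*Proof.* See Appendix C. ∎

In (b), each point is found by one descent through the recursion of Lemma 3. For rational $\boldsymbol r$, the activations in any slot can therefore be computed in polynomial time.

*Proof of Theorem 1.* If $\epsilon p\ge1$, Theorem 4(a) and (2) give $\tau^*\le12S/(\epsilon p)$. If $\epsilon p<1$, the upper bound follows from part (b) with $r_j=\lambda^*/w_j$, together with part (c) when $\epsilon>0$.

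The widths in Theorems 2 and 3 lie in $[p/2,2p]$, so $S\le2np$ for both. Theorem 2 therefore gives the first term of the lower bound.

Let $\xi=\min\{n/p,1/(\epsilon p^2)\}$. If $\xi<2^{19}$, then $\log(1+\xi)\le2\xi$ is at most a constant times the first term. Otherwise, let $m$ be the largest power of two with $2^{15}m^4\le\xi$, and let $T$ be the smallest power of two with $T\ge p^2m^2$. Then $2\le m\le n/p$ and $\epsilon m^2T\le2^{-14}<10^{-4}$. Theorem 3 gives a ratio $\Omega(\log\xi)$. The larger of the two lower bounds is at least half their sum. ∎

## V. Bottleneck Slice Widths

We now turn to individual instances. Jones and Modiano shrink the slices to the smallest total width that still supports $\lambda$. Their deadline estimate is this total divided by $\lambda$, which in our notation is

$$V^*=\min\{V(\boldsymbol r):\boldsymbol r\text{ feasible}\}.$$

This is a convex program.

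> **Theorem 5.** For any widths and any $0<\lambda\le\lambda^*$,
>
> $$\frac{V^*}{68p}\le\tau^*(\boldsymbol w,\lambda)\le(4+2\lceil\log(C^2+1)\rceil)\,V^*.$$
>
> For all $2\le p\le n$, each side is attained up to an absolute constant by some instance. The policy of Theorem 4(b), applied to a minimizer, is within a factor $O(p\log(2n/p))$ of optimal.

*Proof.* See Appendix D. ∎

The greedy policy of [1] has no comparable guarantee. It scans from the destination to the source, activates each link it meets whose queue holds a full slice, and skips the next $\phi$ links after each activation. If no queue is full, it activates the source link.

> **Theorem 6.** Let $\phi=1$ and let $n$ be even. There are bottleneck slice widths in $[7/4,7/3]$, with $\lambda=\lambda^*=1$, for which $\tau^*\le6n$ and the deadline of the greedy policy is at least $3n(n-2)/16$.

*Proof.* See Appendix E. ∎

Greedy fixes each downstream schedule without regard to the links upstream. Every pair of links then inherits the irregularity of the next pair and adds some of its own. The example uses a long route and an exponentially long period. It does not conflict with the result for total interference or the six-hop experiments in [1].

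## VI. Conclusion

We determined, up to absolute constants, the worst-case tradeoff between rate and deadline for a solitary flow under $\phi$-hop interference, for rates from half of capacity up to capacity. Interference alone can make delay superlinear in the number of hops. Wave policies attain the worst-case bounds, while greedy can be a linear factor from optimal. Open problems include finding the sharp constants, a constant-factor approximation for every instance, and the corresponding tradeoff for flows on different routes.

## Appendix

### A. Proof of Theorem 2

We first choose the widths. Let $v$ be uniform on $[1,2]$. For every real $x$,

$$\sum_{a\ge1}\mathbb E\,e^{-18|x-av|}=\int_1^\infty e^{-18|x-y|}\sum_{y/2\le a\le y}\frac1a\,dy\le\frac19\cdot\frac32=\frac16,$$

where $a$ ranges over integers. Let $v_1,\dots,v_p$ be independent copies of $v$. Let $\mathcal A$ be the set of positive integer vectors $(a_1,\dots,a_p)$ with $a_1\le p$. Applying the bound to $v_p,\dots,v_2$ in turn gives

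$$\mathbb E\sum_{\boldsymbol a\in\mathcal A}\exp\Big(-18\sum_{j<p}|a_jv_j-a_{j+1}v_{j+1}|\Big)\le p\,6^{-(p-1)}\le e^{-(p-1)}.$$

Fix an outcome for which the sum is at most $e^{-(p-1)}$, so that every term is at most this value. Put $\sigma=\sum_j1/v_j\in[p/2,p]$ and $w_j=\sigma v_j$, and extend the widths with period $p$. Every window is tight, $\lambda^*=1$, and

$$\sum_{j<p}|a_jw_j-a_{j+1}w_{j+1}|\ge\frac{\sigma(p-1)}{18}\ge\frac{p^2}{72}\qquad\text{for all }\boldsymbol a\in\mathcal A. \tag{5}$$

Let $\ell=\min\{p,1/\epsilon\}$. If $\ell<1000$, the trivial bound $n$ suffices. Otherwise put $L=p\lfloor\ell/1000\rfloor$, so that $p\le L\le p^2/1000$.

Consider the window $W=\{1,\dots,p\}$ and the slots $(t,t+L]$. Suppose link $j$ is activated $a_j$ times in these slots and serves $b_j$ units. Write

$$Y=Y_W(t)+Y_W(t+L),\qquad Z=Z_W(t+L)-Z_W(t).$$

We claim that $Y\ge L/2$ or $Z\ge p/400$.

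Suppose neither holds. Lemma 1(iii) gives $|b_j-(L-Z)|\le Y$, so $0<b_j\le3L/2$ and $a_j\ge1$. By Lemma 1(ii), the numbers $a_j-b_j/w_j$ are nonnegative and sum to at most $Z$. Hence $a_1\le3L/p+Z\le p$, and $\boldsymbol a\in\mathcal A$. Also, $|b_j-b_{j+1}|\le Q_{j+1}(t)+Q_{j+1}(t+L)$. Using $w_j\le2p$, we get

$$\sum_{j<p}|a_jw_j-a_{j+1}w_{j+1}|\le Y+4pZ<\frac{p^2}{2000}+\frac{p^2}{100}<\frac{p^2}{72},$$

which contradicts (5).

Thus $2Y/L+400Z/p\ge1$ for every $t$. Averaging over $t$ gives $4\bar Y_W/L+400\epsilon L/p\ge1$. Since $\epsilon L/p\le1/1000$, we obtain $\bar Y_W\ge3L/20$. The same argument applies to each of the $\lfloor n/p\rfloor$ disjoint translates of $W$ by multiples of $p$. Their backlogs sum to $\Omega(n\ell)$, and $\lambda\le1$. ∎

### B. Proof of Theorem 3

We need a one-sided discrepancy inequality with an error term. The test function and the product estimate in its proof are Halász's [8].

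> **Lemma 4.** Let $m\ge2$ and $T\ge8m$ be powers of two, and let $\langle\cdot\rangle$ denote the average over $\{0,\dots,m-1\}\times\{0,\dots,T-1\}$. Suppose that $F=G+E\ge0$ on this grid, and that for $i,t\ge1$,
>
> $$G(i,t)-G(i-1,t)-G(i,t-1)+G(i-1,t-1)=\frac1T-\nu(i,t),$$
>
> where $\nu$ is integer-valued. With $\|\nu\|=\sum|\nu(i,t)|$,
>
> $$\langle F\rangle\ge\frac{\log m}{1088}\Big(\frac{15}{16}-\frac{\|\nu\|}{2m}\Big)-m\langle|E|\rangle.$$

*Proof.* Set $\nu=0$ when $i=0$ or $t=0$. For a dyadic interval $I$ of at least two integers, let $h_I$ be $-1$ on its lower half, $+1$ on its upper half, and $0$ elsewhere. If $I$ starts at $i_0$, summation by parts gives

$$\sum_ih_I(i)g(i)=\sum_{d=1}^{|I|-1}\min\{d,|I|-d\}\,\big(g(i_0+d)-g(i_0+d-1)\big).$$

The weights are at most $|I|/2$ and sum to $|I|^2/4$. For a dyadic box $\mathcal B=I\times J$ of area $b$, let $h_{\mathcal B}(i,t)=h_I(i)h_J(t)$. Applying the identity in both variables yields

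$$\Big|\sum Gh_{\mathcal B}-\frac{b^2}{16T}\Big|\le\frac b4\sum_{\mathcal B}|\nu|. \tag{6}$$

For each $l=1,\dots,\log m$, partition the grid into $4m$ dyadic boxes of shape $2^l\times T/2^{l+2}$. Let $f_l$ be the sum of $h_{\mathcal B}$ over those boxes on which $\nu$ vanishes. Because $\nu$ is integer-valued, there are at least $4m-\|\nu\|$ such boxes. By (6),

$$\langle Gf_l\rangle\ge\frac1{64}\Big(1-\frac{\|\nu\|}{4m}\Big). \tag{7}$$

Now take $l_1<\dots<l_s$ with $s\ge2$, and put $d=l_s-l_1$. Consider a dyadic box $I\times J$ of shape $2^{l_1}\times T/2^{l_s+2}$, whose area is $2^{-d}T/4$. On this box, $f_{l_1}$ is a multiple of $h_I$, $f_{l_s}$ is a multiple of $h_J$, and the other factors are constant. All coefficients lie in $\{0,\pm1\}$. Summing (6) over the boxes of this shape gives

$$|\langle Gf_{l_1}\cdots f_{l_s}\rangle|\le\frac{2^{-d}}{64}\Big(1+\frac{4\|\nu\|}m\Big). \tag{8}$$

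Let $\gamma=1/17$ and $\Psi=\prod_l(1-\gamma f_l)$, and expand the product. For fixed $l_1$, the sum of $\gamma^s2^{-d}$ over all terms with $s\ge2$ is at most

$$\sum_{d\ge1}\gamma^2(1+\gamma)^{d-1}2^{-d}=\frac{\gamma^2}{1-\gamma}=\frac\gamma{16}.$$

Together with (7) and (8), this gives

$$\langle G(1-\Psi)\rangle\ge\frac{\gamma\log m}{64}\Big(\frac{15}{16}-\frac{\|\nu\|}{2m}\Big).$$

Since $F\ge0$ and $\Psi\ge0$, we have $\langle F\rangle\ge\langle F(1-\Psi)\rangle$. The lemma now follows from $|1-\Psi|\le m$. ∎

**The instance.** Place $\lfloor(n+1)/(mp+1)\rfloor\ge n/(4mp)$ tapers along the route, with one *separator* link between consecutive tapers. Fill the remaining positions with separators. Each separator has $1/w_j=1/p-m/T$.

In the sum of $1/w_j$ over a window, the deviations in (3) cancel for complete pairs. A positive deviation remains only if the window starts at the second link of a pair, say in block $i$. Such a window either contains a separator or ends at the first link of a pair in block $i+1$. In both cases its sum is less than 1. A window inside a taper that splits no pair has sum exactly 1. Hence $\lambda^*=1$, and all such windows are tight.

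**Queues as a discrepancy function.** Fix a stable policy, a taper, and one of the $\lfloor p/2\rfloor$ pair positions. Let $(A_i,B_i)$ be the pair at that position in block $i$. Let $Y_i$ and $Z_i$ be the backlog and waste of block $i$. Define

$$F(i,t)=\frac{Q_{B_i}(t)}{2p}\ge0,\qquad U_i=\frac{X_{A_i}+X_{B_i}}2.$$

By (3),

$$F=U_i-X_{B_i}+\frac iT\cdot\frac{D_{A_i}+D_{B_i}}2.$$

Using Lemma 1(iii), we can write $F=G_0+E_1+E_2$, where

$$G_0=\frac{it}T-N_{B_i}+U_0,\qquad E_1=(U_i-U_0)+(N_{B_i}-X_{B_i})-\frac iTZ_i,\qquad|E_2|\le\frac mTY_i.$$

The mixed difference of $G_0$ is $1/T-\nu$, with $\nu(i,t)=\mu_{B_i}(t)-\mu_{B_{i-1}}(t)$.

**The error terms.** For $i\ge1$, the windows $W_i=\{A_{i-1},\dots,A_i-1\}$ and $W_i'=\{B_{i-1}+1,\dots,B_i\}$ are tight, and

$$2(U_i-U_{i-1})=Z_{W_i}-Z_{W_i'}.$$

By Lemma 1, the absolute one-slot increment of $E_1(i,\cdot)$ therefore has time average at most $(i+2)\epsilon\le2m\epsilon$.

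If $\nu(i,t)=-1$, then $B_{i-1}$ is active and $B_i$ is not. Link $B_{i-1}$ blocks every other link of $W_i'$, so $W_i'$ is idle. For each $i$, this happens in at most a fraction $\epsilon$ of slots. Moreover, $\sum_{i\ge1}\nu(i,t)=\mu_{B_{m-1}}(t)-\mu_{B_0}(t)$ has time average at most $m/T+\epsilon$, by (3) and Lemma 1(ii). Hence $\sum_{i\ge1}|\nu(i,t)|$ has time average at most $m/T+2m\epsilon$.

**Averaging over frames.** Cut time into frames of length $T$. On the frame starting at $t_0$, apply Lemma 4 with

$$G=G_0+E_1(i,t_0),\qquad E=E_1-E_1(i,t_0)+E_2.$$

Adding a function of $i$ alone does not change the mixed difference. Let $\bar F$ and $\bar Y$ be the averages of $F(i,t)$ and $Y_i(t)$ over both $i$ and time. The average of $\|\nu\|$ over frames is at most $m+2m\epsilon T\le9m/8$. The average of $\langle|E|\rangle$ is at most $2m\epsilon T+m\bar Y/T$. Therefore

$$\bar F\ge\frac{3\log m}{8704}-2m^2\epsilon T-\frac{m^2}T\bar Y\ge10^{-4}\log m-\frac{\bar Y}{p^2}.$$

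This holds at each of the $\lfloor p/2\rfloor\ge p/3$ pair positions. Their queues are distinct summands of $Y_i$, so some position has $\bar F\le3\bar Y/(2p^2)$. It follows that $\bar Y\ge4\cdot10^{-5}p^2\log m$.

Each taper holds mean backlog at least $m\bar Y$. Summing over the tapers and using $\lambda\le1$ proves the theorem. ∎

### C. Proof of Theorem 4

We apply Lemma 2 in each part, and use $1+C\le3n/p$.

**(a)** Take $R=\lceil p/\epsilon\rceil$ and $r_j=\lceil R\lambda/w_j\rceil/R$. Window sums are at most $1-\epsilon+p/R\le1$. The points $y(k,c)=c/R$ satisfy (4), and every wave activates link $j$ exactly $Rr_j$ times. Thus $h=0$ and $\tau\le(2p/\epsilon)(3n/p)$.

**(b)** Write $V=V(\boldsymbol r)$ and take $R=\lceil V/C\rceil$. Since $V\ge n\ge C$, we have $R(1+C)\le4V$.

The points $s_j$ are at least $1/V$ apart, and a cell has length at most $C/V$. So each cell has at most $C$ of these points in its interior. For each residue $e$ modulo $R$, collect the nonzero fractional parts of those $Rs_j$ with $\lfloor Rs_j\rfloor\equiv e\pmod R$. Only $C$ cells of each residue lie in $[0,C]$, so this gives at most $C^2$ thresholds. Let $u^{(e)}$ be their sequence from Lemma 3, and set

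$$y(k,c)=\frac1R\Big(c+u^{(c\bmod R)}_{k+\lfloor c/R\rfloor}\Big).$$

The left side of (4) equals 1, so (4) holds.

For any wave policy, if $Rx=c+a$ with $c$ a nonnegative integer and $0\le a<1$, then

$$|\{c':y(k,c')<x\}|-Rx=\mathbf 1[Ry(k,c)-c<a]-a. \tag{9}$$

At $x=s_j$, the sum of (9) over consecutive waves has absolute value at most $\lceil\log(C^2+1)\rceil$. Each link interval has two endpoints, so we may take $h=2\lceil\log(C^2+1)\rceil$.

**(c)** We use Tijdeman's theorem [13]: for every finite probability vector $(f_i)$, there is a sequence of symbols in which, for all $i$ and $K$, the number of occurrences of $i$ among the first $K$ terms is within 1 of $Kf_i$.

Take $r_j=\lambda/w_j$ and $R=p^2$. Window sums are at most $1-\epsilon$, and $V(\boldsymbol r)\le2S$. Split each cell into $q$ equal subcells, numbered from 0. Let $u$ be the sequence of Lemma 3 for the thresholds $1/q,\dots,(q-1)/q$. In cell $c$, wave $k$ visits subcell $\lfloor q\,u_{k+\lfloor c/R\rfloor}\rfloor$.

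The points $s_j$ cut each subcell into half-open pieces. Distribute the successive visits to each subcell among its pieces by Tijdeman's theorem, in proportion to their lengths. Let $y(k,c)$ be the left endpoint of the chosen piece. The two points in (4) lie in subcells that are translates by 1. Their difference therefore exceeds $1-1/(qR)\ge1-\epsilon$, and (4) holds.

Let $H=\lceil\log q\rceil$, and consider $K$ consecutive waves. By (9), the number of their visits to an interval made of whole subcells is within $2H$ of $KR$ times its length. For a single piece, the error is then at most $2H+2$. A link interval consists of at most one interval of whole subcells and at most two further pieces, so we may take $h=6H+4$. By (2),

$$\tau\le3np+2(6H+4)S\le(14+12H)S.\qquad∎$$

### D. Proof of Theorem 5

The upper bound is Theorem 4(b). For the lower bound, scale so that $\lambda=1$, and fix a stable policy with deadline $\tau$. Its mean activation rates $\bar\mu_j$ form a feasible vector. Call a window *heavy* if $\sum_{l\in W}1/w_l\ge1/2$, and call a link heavy if it lies in a heavy window.

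Let $j$ lie in a heavy window $W$. Put $L=\lfloor1/(4\bar\mu_j)\rfloor$, and let $b_l=D_l(t+L)-D_l(t)$. Interference gives $\sum_{l\in W}b_l/w_l\le L$, so $b_l\le2L$ for some $l\in W$. Also, $b_j=0$ unless $j$ is activated in these slots. Therefore

$$b_j\le2L\cdot\mathbf 1[j\text{ is active in some slot of }(t,t+L]]+Y_W(t)+Y_W(t+L).$$

Averaging over $t$ gives $L\le2L^2\bar\mu_j+2\bar Y_W\le L/2+2\bar Y_W$. Hence

$$1/\bar\mu_j\le4(L+1)\le16\bar Y_W+4.$$

Set $r_j'=1/w_j$ for heavy links and $r_j'=1/w_j+1/(2p)$ for the others. This vector is feasible, because heavy windows are unchanged and every other window gains at most $1/2$. So $\boldsymbol r=(\bar{\boldsymbol\mu}+\boldsymbol r')/2$ is feasible.

For each heavy link $j$, choose a heavy window $W(j)$ containing it. Then $1/r_j\le32\bar Y_{W(j)}+8$. For the other links, $1/r_j\le4p$. A given queue contributes to $Y_{W(j)}$ for fewer than $2p$ values of $j$. Since $8\le4p$ and $n\le\tau$,

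$$V^*\le64p\tau+4pn\le68p\tau.$$

The approximation factor follows by comparing this with Theorem 4(b).

For equal widths at capacity, $V^*=np$, while Lemma 2 with $r_j=1/p$, $R=p$, $y(k,c)=c/p$ and $h=0$ gives $\tau^*\le3n$. So the lower bound is attained. At capacity we always have $V^*\le S$, so Theorem 1 with $\epsilon=0$ shows that the upper bound is attained. ∎

### E. Proof of Theorem 6

Number the pairs from the destination: for $0\le i<n/2$, let $A_i=n-2i-1$ and $B_i=n-2i$. Set

$$P_i=2\cdot8^i,\qquad\alpha_i=\frac37+\frac1{7P_i},\qquad w_{B_i}=\frac1{\alpha_i},\qquad w_{A_i}=\frac1{1-\alpha_i}.$$

Then $\alpha_0=1/2$ and $\alpha_{i-1}-\alpha_i=1/P_i$, so $P_i\alpha_i$ is an integer. The reciprocal widths sum to 1 on $\{A_i,B_i\}$ and to $1-1/P_i$ on $\{B_i,A_{i-1}\}$. Thus $\lambda^*=1$. Every link lies in a tight window, so these are bottleneck widths.

**A policy with linear deadline.** Activate $B_i$ when $t\bmod7\in\{2,4,6\}$ or $7P_i$ divides $t$, and activate $A_i$ otherwise. If $B_i$ is active and $i\ge1$, then $B_{i-1}$ is active and $A_{i-1}$ is not. So the interference constraints hold.

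In any $L$ consecutive slots, link $j$ is activated at least $L/w_j-2$ times. Let $s\le t$ be the last slot with $D_j(s)=D_{j-1}(s-1)$, or $s=0$ if there is none. By (1), $D_j(t)\ge D_j(s)+(t-s)-2w_j$. Induction on $j$ gives

$$D_j(t)\ge t-\sum_{l\le j}(1+2w_l).$$

Since $w_l\le7/3$, we get $\tau^*\le6n$.

**The steady state of greedy.** If greedy is unstable, there is nothing to prove. Otherwise its queue vector takes finitely many values, because the widths are rational. It is therefore eventually periodic, and we work in the periodic regime. By Lemma 1(i), the waste of each pair is constant there. In every slot, exactly one link of each pair is active, and it serves a full slice.

Let $F_i=\alpha_i(1-\alpha_i)Q_{B_i}$ and $\beta_i=\mu_{B_i}$, with $\beta_{-1}\equiv1$. Greedy activates $B_i$ exactly when its queue is full and the next link, if any, is inactive. Hence

$$F_i(t)=F_i(t-1)+\alpha_i-\beta_i(t),\qquad\beta_i(t)=\beta_{i-1}(t)\,\mathbf 1[F_i(t-1)\ge1-\alpha_i]. \tag{10}$$

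We claim that $F_i$ and $\beta_i$ have period $P_i$. By induction, $\beta_{i-1}$ has period $P_i$. The difference $F_i(t+P_i)-F_i(t)$ is an integer, and it changes by at most 1 per slot. It is periodic with mean zero, so it is zero at some time. By (10), it then stays zero, which proves the claim.

**Growth of the queues.** Let $i\ge1$. By (10), the increment of $H=F_i-F_{i-1}$ is $-1/P_i+(\beta_{i-1}-\beta_i)$, and the bracket is 0 or 1. The increments sum to zero over $P_i$ slots, so the bracket equals 1 exactly once in each period. Thus $H$ takes the values $\min H+l/P_i$, for $l=P_i-1,\dots,0$, in consecutive slots.

During the last $P_{i-1}$ of these slots, $F_{i-1}$ attains its minimum. Consequently,

$$\bar F_i=\bar F_{i-1}+\min H+\frac{P_i-1}{2P_i},\qquad\min F_i\le\min F_{i-1}+\min H+\frac{P_{i-1}-1}{P_i}.$$

Subtracting gives

$$\bar F_i-\min F_i\ge\bar F_{i-1}-\min F_{i-1}+\frac38.$$

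Since $F_i\ge0$, we obtain $\bar F_i\ge3i/8$. Finally, $Q_{B_i}\ge4F_i$, so the deadline of greedy is at least

$$\sum_{0\le i<n/2}\frac{3i}2=\frac{3n(n-2)}{16}.\qquad∎$$
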